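\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Risk-Sensitive Games: A Linear Eigenvalue Approach]
{Nonzero-Sum Risk-Sensitive Stochastic Differential Games:
A Linear Eigenvalue Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

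\begin{abstract}
We consider two-player games with risk-sensitive ergodic costs for a
nondegenerate diffusion in $\Rd$. The drift and the running costs $r_i$ are
additive in the two actions, and a Foster--Lyapunov condition holds with rate
$\ell$. We give a short proof, based on linear Dirichlet eigenfunctions, of the
existence and characterization of stationary Markov Nash equilibria due to
Ghosh, Kumar, Pal and Pradhan. For unbounded costs, existence is proved under the
condition $\limsup_{|x|\to\infty}\max_u r_i(x,u)/\ell(x)<1$, which their
preprint uses in its proof but omits from its statement. An example in the plane
shows that the statement is false without this condition. The characterization
does not need it.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a diffusion in $\Rd$ whose drift is controlled by two
players. Each player minimizes the growth rate of the expected exponential of
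his or her accumulated cost. On a finite horizon, risk-sensitive games were
treated by Ba\c{s}ar \cite{Ba} and by El Karoui and Hamad\`ene \cite{EH}. The
ergodic criterion leads to principal eigenvalue problems; see the survey
\cite{BB}. Under Foster--Lyapunov conditions, Arapostathis, Biswas and Saha
\cite{ABS} solved the one-player problem, and Biswas and Saha \cite{BS} solved
the zero-sum game. Ghosh and Pradhan \cite{GP} studied the nonzero-sum game for
reflecting diffusions.

The nonzero-sum game in $\Rd$ was treated by Ghosh, Kumar, Pal and Pradhan
\cite{GKPP}, whose statements we quote from the arXiv version. Their main
theorem asserts that a stationary Markov Nash equilibrium exists. They also show
that such equilibria are the minimizing selectors of a coupled system of
Hamilton--Jacobi--Bellman (HJB) equations. Their proof, the only one we know,
first solves a semilinear Dirichlet eigenvalue problem by the Leray--Schauder
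and nonlinear Krein--Rutman theorems. It then derives a stochastic
representation of the eigenfunction in $\Rd$, proves that the eigenpair is
continuous in the opponent's strategy, and identifies the eigenvalue with the
optimal cost through a sequence of perturbed problems. Fan's theorem is finally
applied to the best response map.

Two observations replace these steps. First, we apply Fan's theorem on a ball,
and to the \emph{policy improvement} map instead of the best response map. This
map is defined by linear eigenfunctions, and its fixed points solve the coupled
HJB system on the ball. Second, once the radius has been sent to infinity, the
limit is verified directly. If $\psi$ is a limiting eigenfunction, $\cW$ a
suitable Lyapunov function and $\eta>0$ small, then It\^o's formula for
$\psi+\eta\cW$ bounds the cost of the limiting strategies from above. It\^o's
formula for $\psi-\eta\cW$ bounds the cost of every deviation from below. Thus
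the existence proof needs neither uniqueness nor continuity of eigenpairs in
$\Rd$.

One hypothesis of \cite{GKPP} has to be corrected. For unbounded running costs
$r_i$, it is assumed there that $\ell-\max_u r_i$ is inf-compact, where $\ell$
is the Lyapunov rate. The proof of \cite[Theorem~4.3]{GKPP}, on which the main
theorem rests, uses the inequality $\max_u r_i-\lambda_n<\theta\ell$ outside a
compact set, with $\theta<1$ and $(\lambda_n)$ bounded. This amounts to
\begin{equation}\label{theta}
\limsup_{|x|\to\infty}\frac{\max_u r_i(x,u)}{\ell(x)}<1,\qquad i=1,2,
\end{equation}
which is the hypothesis of \cite[Condition~2.2]{BS} and
\cite[Assumption~2.9]{AB}. It does not follow from the stated one, as
$r_i=(\ell-\sqrt{\ell})^+$ shows. Under Assumptions \ref{A1}--\ref{A3} below,
which are those stated in \cite{GKPP}, we prove the following.
\begin{itemize}
\item \emph{Existence} (Theorem~\ref{Texist}). A stationary Markov Nash
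equilibrium exists in the bounded cost case, and in the unbounded cost case if
\eqref{theta} holds.
\item \emph{Characterization} (Theorems~\ref{Tone} and~\ref{Tchar}). Against a
stationary Markov opponent, each player's HJB equation has a unique normalized
principal eigenfunction. The stationary Markov equilibria are exactly the pairs
of minimizing selectors. Condition \eqref{theta} is not needed here.
\item \emph{A counterexample} (Theorem~\ref{Tcounter}). Without \eqref{theta}
there may be no stationary Markov equilibrium. So the unbounded cost case of
\cite[Theorem~5.1]{GKPP} is false as stated.
\end{itemize}

Several ingredients are borrowed. The use of additivity, the weak$^*$ topology
on strategies and Fan's theorem goes back to Borkar and Ghosh \cite{BG}.
Exhaustion by Dirichlet problems is used in \cite{Bi,ABS,BS,GKPP}. Policy
improvement is studied as an algorithm for one player in \cite{ABP}. The
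comparison argument of Lemma~\ref{Lcomp} is classical; see \cite{BNV}. Adding a
small multiple of a barrier is the Phragm\'en--Lindel\"of device. The bound of
an eigenfunction by a power of the Lyapunov function, and one-player results
close to Lemma~\ref{Lver}, appear in \cite[Theorems~2.12, 2.13 and~2.17]{AB},
which build on \cite{ABS}. Our proofs quote no result on risk-sensitive control
or on nonlinear eigenvalue problems.

Section~\ref{S2} sets up the game. Section~\ref{S3} solves the coupled system on
a ball, and Section~\ref{S4} passes to $\Rd$. The theorems on equilibria are in
Section~\ref{S5}. Appendix~\ref{AppA} states the standard facts (F1)--(F6) that
we use, and Appendix~\ref{AppB} contains the counterexample.

\section{Problem Description}\label{S2}

Let $U_1,U_2$ be compact metric spaces, $U=U_1\times U_2$, and let $V_i$ be the
set of probability measures on $U_i$. The data are
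$b\colon\Rd\times U\to\Rd$, $\sigma\colon\Rd\to\RR^{d\times d}$ and
$r_1,r_2\colon\Rd\times U\to[0,\infty)$. A function of $u\in U$ is extended to
$V_1\times V_2$ by integration against the product measure. The state obeys
\begin{equation}\label{sde}
dX(t)=b(X(t),v_1(t),v_2(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
where $W$ is a standard Wiener process. Put
$a=\frac12\sigma\sigma^{\mathsf T}$ and
\[
\cL^u\varphi=\tr(a\nabla^2\varphi)+b(x,u)\cdot\nabla\varphi,\qquad
\cH_i^u\varphi=\cL^u\varphi+r_i(x,u)\varphi .
\]
We write $B_R$ for the open ball of radius $R$ about $0$. A function is
inf-compact if its sublevel sets are compact.

\begin{assumption}\label{A1}
(i) The functions $b,r_1,r_2,\sigma$ are continuous, and locally Lipschitz in
$x$ uniformly in $u$.
(ii) There is $C_0$ with
$(b(x,u)\cdot x)^++\tr(\sigma\sigma^{\mathsf T})(x)\le C_0(1+|x|^2)$ for all
$x,u$.
(iii) The matrix $a$ is uniformly positive definite on every ball.
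\end{assumption}

\begin{assumption}\label{A2}
There are $\cV\in C^2(\Rd)$ with $\cV\ge1$, a positive $\ell\in C(\Rd)$, a
constant $\tilde\alpha$ and a compact set $\tilde K$ such that
\[
\cL^u\cV\le\tilde\alpha\Ind_{\tilde K}-\ell\,\cV\qquad\text{for all }u\in U,
\]
and one of the following holds.
\begin{itemize}
\item[(i)] \emph{Bounded cost case:} $\ell$ is a constant larger than
$\max_i\|r_i\|_\infty$.
\item[(ii)] \emph{Unbounded cost case:} $\ell$ and
$\ell-\max_u r_i(\cdot,u)$, $i=1,2$, are inf-compact.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A3}
We have $b(x,u)=b_1(x,u_1)+b_2(x,u_2)$ and
$r_i(x,u)=r_{i1}(x,u_1)+r_{i2}(x,u_2)$, where the summands satisfy the
corresponding conditions of Assumption~\ref{A1}(i)--(ii).
\end{assumption}

These three assumptions are in force throughout. Condition \eqref{theta} is
assumed only where it is mentioned.

An admissible strategy of Player $i$ is a $V_i$-valued measurable
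nonanticipative functional of the path of $X$. The set of these is $\cA_i$.
Under every admissible pair, \eqref{sde} has a unique weak solution, defined for
all time \cite[Theorem~2.2.11]{ABG}. A strategy is stationary Markov if it has
the form $v_i(X(t))$ with $v_i\colon\Rd\to V_i$ measurable. The set $\cS_i$ of
these, taken modulo null sets, carries the compact weak$^*$ topology described
in (F5). Put $\cS=\cS_1\times\cS_2$.

The opponent of Player $i$ is always called $j$, and $(w_i,v_j)$ is the pair in
which Player $i$ uses $w_i$ and Player $j$ uses $v_j$. A stationary strategy in
the superscript of an operator is evaluated at the current point $x$. For
$v_j\in\cS_j$ let
\[
\cG_i^{v_j}\varphi(x)=\min_{w_i\in V_i}\cH_i^{w_i,v_j}\varphi(x).
\]
A \emph{minimizing selector} of $\cG_i^{v_j}\varphi$ is a $w_i\in\cS_i$ with
$\cH_i^{w_i,v_j}\varphi=\cG_i^{v_j}\varphi$. One always exists, by (F5).
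Operators act on functions in $W^{2,d}_{\rm loc}$, which are continuous, and
differential equations and inequalities hold almost everywhere. We fix
$p\in(d,\infty)$.

We call $\cW\in C^2(\Rd)$ a \emph{barrier} if $\cW\ge1$ and there are
$\kappa,\varepsilon>0$ and a closed ball $K$ such that
\begin{equation}\label{barrier}
\cH_i^u\cW\le\kappa\Ind_K-\varepsilon\cW\qquad\text{for all }u\in U,\ i=1,2.
\end{equation}
It is enough to check this outside a compact set. By Assumption~\ref{A2}, $\cV$
is a barrier. The letters $\kappa,\varepsilon,K$ always refer to the barrier in
use.

\subsection{Ergodic Cost Criterion}
For $v\in\cA_1\times\cA_2$, the cost of Player $i$ is
\[
\rho_i(x,v)=\limsup_{T\to\infty}\frac1T\log
\EE_x^v\Big[e^{\int_0^Tr_i(X(t),v(t))\,dt}\Big]\ \ge 0 .
\]
The pair $v$ is a \emph{Nash equilibrium} if $\rho_i(x,v)\le\rho_i(x,w_i,v_j)$
for all $w_i\in\cA_i$, $x\in\Rd$ and $i=1,2$. For $v_j\in\cS_j$, the generalized
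principal eigenvalue of $\cG_i^{v_j}$ is
\[
\lambda_i^+(v_j)=\inf\big\{\lambda:\ \cG_i^{v_j}\varphi\le\lambda\varphi
\text{ in }\Rd\text{ for some positive }\varphi\in W^{2,d}_{\rm loc}(\Rd)\big\}.
\]
For $v\in\cS$ we define $\lambda_i^+(v_1,v_2)$ in the same way, with $\cH_i^v$
in place of $\cG_i^{v_j}$. The coupled HJB system asks for $v\in\cS$, numbers
$\lambda_i$ and positive functions $\psi_i$ with
\begin{equation}\label{hjb}
\cG_i^{v_j}\psi_i=\cH_i^v\psi_i=\lambda_i\psi_i,\qquad i=1,2 .
\end{equation}

\section{Dirichlet eigenvalue problem for the coupled system}\label{S3}

In the first lemma, $\cH$ is any linear operator of the kind described in
Appendix~\ref{AppA}, for example $\cH_i^v$ with $v\in\cS$.

\begin{lemma}\label{Lcomp}
Let $D$ be a ball and $K\subset D$ a compact set. Let
$\psi,\varphi\in W^{2,d}_{\rm loc}(D)\cap C(\bar D)$ satisfy $\varphi>0$ on
$\bar D$, $\psi\le0$ on $\partial D$ and $\max\psi>0$. If
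$\cH\psi\ge\lambda\psi$ and $\cH\varphi\le\lambda\varphi$ in $D\setminus K$,
then $\psi/\varphi$ attains its maximum at a point of $K$. In particular, $K$ is
not empty.
\end{lemma}

\begin{proof}
Let $t=\max\psi/\varphi>0$. The zeros of $t\varphi-\psi\ge0$ form a nonempty
compact subset of $D$. If this set missed $K$, it would be open by the strong
maximum principle (F1), which is impossible.
\end{proof}

Let $D=B_n$ with $n\ge2$, and let $v\in\cS$. By (F2), the linear operator
$\cH_i^v$ has a unique Dirichlet eigenpair $(\lambda_i(v,D),\psi_i(v,D))$ whose
eigenfunction is positive in $D$ and equals $1$ at the origin. We claim that
\begin{equation}\label{bounds}
-\kappa_0<\lambda_i(v,D)<\kappa
\end{equation}
with constants independent of $v$ and $n$. Both bounds follow from
Lemma~\ref{Lcomp} with $K=\emptyset$. For the upper bound, compare
$\psi_i(v,D)$ with $\cV$, which satisfies $\cH_i^v\cV\le\kappa\cV$. For the
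lower bound, put $y=1-|x|^2$. Then
\begin{equation}\label{bump}
\cH_i^v(y^2)\ge c_1(1-y)-c_2y\ge-\kappa_0y^2\qquad\text{in }B_1,
\end{equation}
where $c_1,c_2,\kappa_0>0$ depend only on the ellipticity and the size of the
coefficients in $B_1$. Now compare $y^2$ with $\psi_i(v,D)$ on $B_1$.

The next lemma is the only place where additivity is used.

\begin{lemma}\label{Lstab}
Let $D$ be a ball. If $v^m\to v$ in $\cS$ and $\psi_m\to\psi$ weakly in
$W^{2,p}(D)$, then $\cH_i^{v^m}\psi_m\to\cH_i^v\psi$ and
$\cG_i^{v_j^m}\psi_m\to\cG_i^{v_j}\psi$ weakly in $L^p(D)$.
\end{lemma}

\begin{proof}
The second order terms converge weakly, and $\psi_m\to\psi$ in $C^1(\bar D)$.
By (F5), the coefficients $b_k(\cdot,v_k^m)$ and $r_{ik}(\cdot,v_k^m)$ converge
weak$^*$ in $L^\infty(D)$. Hence the terms
$b_k(\cdot,v_k^m)\cdot\nabla\psi_m+r_{ik}(\cdot,v_k^m)\psi_m$, $k=1,2$, converge
weakly to the corresponding terms for $v$ and $\psi$. In $\cG_i$, the term with
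$k=i$ is replaced by
$\min_{u_i}[b_i(\cdot,u_i)\cdot\nabla\psi_m+r_{ii}(\cdot,u_i)\psi_m]$, which
converges uniformly.
\end{proof}

\begin{theorem}\label{Tball}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $D=B_n$ with $n\ge2$.
\begin{itemize}
\item[(a)] There is $v\in\cS$ such that the pairs
$(\lambda_i(v,D),\psi_i(v,D))$ solve \eqref{hjb} in $D$.
\item[(b)] Given $i$ and $v_j\in\cS_j$, there is $v_i\in\cS_i$ such that
$(\lambda_i(v,D),\psi_i(v,D))$ solves the $i$th equation of \eqref{hjb} in $D$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v^m\to v$ in $\cS$, and rescale $\psi_i(v^m,D)$ to have maximum $1$. By
\eqref{bounds} and (F3), the eigenpairs are bounded in $\RR\times W^{2,p}(D)$.
By Lemma~\ref{Lstab}, each weak limit point is a Dirichlet eigenpair of
$\cH_i^v$. Its eigenfunction is nonnegative with maximum $1$, hence positive by
(F1). Uniqueness in (F2) now shows that $\psi_i(v^m,D)\to\psi_i(v,D)$ weakly in
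$W^{2,p}(D)$.

Define the policy improvement map by
\[
N_i(v)=\big\{w_i\in\cS_i:\
\cH_i^{w_i,v_j}\psi_i(v,D)=\cG_i^{v_j}\psi_i(v,D)\text{ in }D\big\}.
\]
This set is nonempty, and it is convex because $\cH_i^{w_i,v_j}$ is affine in
$w_i$. The graph of $N_i$ is closed, by the preceding paragraph and
Lemma~\ref{Lstab}. Fan's theorem (F6) applied to $N_1\times N_2$ gives (a).
Applied to $v_i\mapsto N_i(v_i,v_j)$, it gives (b).
\end{proof}

\section{Eigenvalue problem in $\Rd$}\label{S4}

We first show that supersolutions and subsolutions bound the cost.

\begin{lemma}\label{Lver}
Let $x\in\Rd$ and $v\in\cS$.
\begin{itemize}
\item[(a)] If $\varphi>0$ and $\cH_i^v\varphi\le\lambda\varphi$ in $\Rd$, then
$\rho_i(x,v)\le\lambda$. In particular, $\lambda\ge0$.
\item[(b)] Let $\psi>0$ in $D$. Suppose either that $D\ni x$ is a ball and
$\psi\in W^{2,p}(D)$ vanishes on $\partial D$, or that $D=\Rd$ and $\psi=o(\cW)$
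at infinity for some barrier $\cW$. If $\cH_i^v\psi\ge\lambda\psi$ in $D$, then
$\rho_i(x,v)\ge\lambda$. If $\cG_i^{v_j}\psi\ge\lambda\psi$ in $D$, then
$\rho_i(x,w_i,v_j)\ge\lambda$ for all $w_i\in\cA_i$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\mu\in\RR$, write $Z_T=\exp\int_0^T(r_i-\mu)\,dt$ along the controlled
process.

(a) Let $\mu>\max\{\lambda,-\varepsilon\}$ and $\phi=\varphi+\eta\cV$. For small
$\eta>0$, \eqref{barrier} gives
\[
(\cH_i^v-\mu)\phi\le-(\mu-\lambda)\varphi+\eta\kappa\Ind_K\le0 .
\]
Apply the It\^o--Krylov formula (F4) on $B_n$ and let $n\to\infty$. Since
$\phi\ge\eta$, Fatou's lemma gives $\eta\,\EE_x Z_T\le\phi(x)$ for all $T$.
Hence $\rho_i(x,v)\le\mu$. Thus
$0\le\rho_i(x,v)\le\max\{\lambda,-\varepsilon\}$, and this maximum must be
$\lambda$.

(b) Let $\cH$ stand for $\cH_i^v$ in the first assertion, and for all the
operators $\cH_i^{w,v_j}$, $w\in V_i$, in the second. Suppose that $D'\ni x$ is
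a ball and that $\phi\in W^{2,d}(D')$ satisfies
\[
\phi(x)>0,\qquad\phi\le0\text{ on }\partial D',\qquad
(\cH-\mu)\phi\ge0\text{ in }D'.
\]
Then (F4) gives $\phi(x)\le(\max\phi)\,\EE_xZ_T$ for all $T$, so the cost in
question is at least $\mu$. If $D$ is a ball, take $\phi=\psi$ and
$\mu=\lambda$. If $D=\Rd$, we may assume $\lambda>0$. Take any
$\mu\in(0,\lambda)$ and $\phi=\psi-\eta\cW$. For small $\eta>0$ we have
$\phi(x)>0$ and
\[
(\cH-\mu)\phi\ge(\lambda-\mu)\psi-\eta\kappa\Ind_K\ge0 .
\]
Since $\psi=o(\cW)$, also $\phi\le0$ on the boundary of a large ball.
\end{proof}

\begin{lemma}\label{Llim}
Let $v^n\to v$ in $\cS$ along a sequence of integers $n\to\infty$, and put
$\lambda^n=\lambda_i(v^n,B_n)$ and $\psi^n=\psi_i(v^n,B_n)$. Along a
subsequence, $\lambda^n\to\lambda$ and $\psi^n\to\psi$ weakly in $W^{2,p}$ of
every ball, and the following hold.
\begin{itemize}
\item[(a)] $\psi>0$, $\psi(0)=1$, $\lambda\ge0$ and $\cH_i^v\psi=\lambda\psi$ in
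$\Rd$.
\item[(b)] If $\cG_i^{v_j^n}\psi^n=\lambda^n\psi^n$ in $B_n$ for all $n$, then
$\cG_i^{v_j}\psi=\lambda\psi$ in $\Rd$.
\item[(c)] For each barrier $\cW$ there is $C$ such that $\psi^n\le C\cW$ in
$B_n$ for large $n$. Hence $\psi\le C\cW$.
\end{itemize}
\end{lemma}

\begin{proof}
The subsequence exists by \eqref{bounds}, (F3) and a diagonal argument. The
equations pass to the limit by Lemma~\ref{Lstab}. Then $\psi>0$ by (F1), and
$\lambda\ge0$ by Lemma~\ref{Lver}(a). For large $n$ we thus have
$\lambda^n>-\varepsilon$, so $\cH_i^{v^n}\cW\le\lambda^n\cW$ outside $K$.
Lemma~\ref{Lcomp} gives $\psi^n\le(\max_K\psi^n)\cW$, and $\max_K\psi^n$ is
bounded.
\end{proof}

The next theorem describes best responses. It is used for the characterization
of equilibria, but not for their existence.

\begin{theorem}\label{Tone}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $v_j\in\cS_j$. There is a
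positive $\psi=\psi_i(v_j)\in W^{2,p}_{\rm loc}(\Rd)$ with $\psi(0)=1$ and
$\cG_i^{v_j}\psi=\lambda_i^+(v_j)\psi$. Moreover, for every $x\in\Rd$:
\begin{itemize}
\item[(a)] $\lambda_i^+(v_j)=\min_{w_i\in\cA_i}\rho_i(x,w_i,v_j)$;
\item[(b)] every positive $\varphi\in W^{2,d}_{\rm loc}(\Rd)$ with
$\cG_i^{v_j}\varphi\le\lambda_i^+(v_j)\varphi$ is a multiple of $\psi$;
\item[(c)] $v_i\in\cS_i$ attains the minimum in \textup{(a)} if and only if it
is a minimizing selector of $\cG_i^{v_j}\psi$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\cG=\cG_i^{v_j}$. Theorem~\ref{Tball}(b) gives Dirichlet eigenpairs with
$\cG\psi^n=\lambda^n\psi^n$ in $B_n$. By compactness of $\cS_i$ and
Lemma~\ref{Llim}, a subsequence converges to $(\lambda,\psi)$, where
$\cG\psi=\lambda\psi$, $\lambda\ge0$ and $\psi^n\le C\cV$.

(a) Lemma~\ref{Lver}(b), applied to $\psi^n$, shows in the limit that
$\lambda\le\rho_i(x,w_i,v_j)$ for all $w_i\in\cA_i$. If $\varphi>0$,
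$\cG\varphi\le\mu\varphi$, and $w_i$ is a minimizing selector of $\cG\varphi$,
then Lemma~\ref{Lver}(a) gives $\lambda\le\rho_i(x,w_i,v_j)\le\mu$. Hence
$\lambda=\lambda_i^+(v_j)$. The choice $(\mu,\varphi)=(\lambda,\psi)$ proves (a)
and the ``if'' part of (c).

(b) Let $w_i$ be a minimizing selector of $\cG\varphi$, and put
$\cH=\cH_i^{w_i,v_j}$. Then $\cH\varphi\le\lambda\varphi$ and
$\cH\psi^n\ge\lambda^n\psi^n$. With
$\eta_n=C|\lambda-\lambda^n|/\varepsilon\to0$ we have
\[
(\cH-\lambda)(\psi^n-\eta_n\cV)\ge-C|\lambda-\lambda^n|\cV
+\eta_n\varepsilon\cV=0\qquad\text{in }B_n\setminus K .
\]
For large $n$, Lemma~\ref{Lcomp} gives
$\psi^n-\eta_n\cV\le(\max_K\psi^n/\varphi)\varphi$ in $B_n$. In the limit,
$\psi\le t\varphi$ in $\Rd$, where $t=\max_K\psi/\varphi$. The function
$t\varphi-\psi\ge0$ vanishes at a point of $K$ and satisfies
$(\cH-\lambda)(t\varphi-\psi)\le0$ in $\Rd$. It is zero by (F1).

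(c) Suppose that $\rho_i(x,v)=\lambda$. Lemma~\ref{Llim} with $v^n=v$ gives
$\varphi>0$ with $\cH_i^v\varphi=\mu\varphi$, where $\mu$ is a limit of the
numbers $\lambda_i(v,B_n)$. By Lemma~\ref{Lver}(b), $\mu\le\lambda$. Thus
$\cG\varphi\le\cH_i^v\varphi\le\lambda\varphi$. By (b), $\varphi$ is a multiple
of $\psi$, so both inequalities are equalities.
\end{proof}

\section{Existence and characterization of Nash equilibria}\label{S5}

Condition \eqref{theta} is used only to produce two barriers of different
growth.

\begin{lemma}\label{Ltwo}
In the unbounded cost case assume \eqref{theta}. Then, in either case, there are
barriers $\cW_0$ and $\cW$ with $\cW_0=o(\cW)$ at infinity.
\end{lemma}

\begin{proof}
There are $\theta\in(0,1)$ and $\varepsilon>0$ such that
$r_i\le\theta\ell-2\varepsilon$ outside a compact set, for all $u$ and $i$. Let
$q=1+|x|^2$, so that $\cL^uq\le2C_0q$. Put $\cW_t=\cV^\theta q^t$ for
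$0\le t\le1-\theta$. Since $(y_1,y_2)\mapsto y_1^\theta y_2^t$ is concave,
\[
\frac{\cH_i^u\cW_t}{\cW_t}\le
\theta\,\frac{\cL^u\cV}{\cV}+t\,\frac{\cL^uq}{q}+r_i\le2C_0t-2\varepsilon
\]
outside a compact set. Take $\cW_0$ and $\cW=\cW_t$ with $t>0$ small.
\end{proof}

\begin{theorem}\label{Texist}
Let Assumptions \ref{A1}--\ref{A3} hold, and in the unbounded cost case assume
\eqref{theta}. Then there is a Nash equilibrium $v\in\cS$. It solves \eqref{hjb}
in $\Rd$ with positive $\psi_i\in W^{2,p}_{\rm loc}(\Rd)$, and
\[
\rho_i(x,v)=\lambda_i=\lambda_i^+(v_j)=\lambda_i^+(v_1,v_2),
\qquad x\in\Rd,\ i=1,2 .
\]
\end{theorem}

\begin{proof}
Let $v^n$ be given by Theorem~\ref{Tball}(a) on $B_n$, and pass to a subsequence
with $v^n\to v$. Lemma~\ref{Llim}, applied for $i=1$ and then for $i=2$, gives a
solution of \eqref{hjb} in $\Rd$. With the barriers of Lemma~\ref{Ltwo}, it
satisfies $\psi_i\le C\cW_0=o(\cW)$. The two parts of Lemma~\ref{Lver} give
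\[
\rho_i(x,v)\le\lambda_i\le\rho_i(x,w_i,v_j)
\qquad\text{for all }w_i\in\cA_i,\ x\in\Rd .
\]
So $v$ is a Nash equilibrium and $\rho_i(x,v)=\lambda_i$.

By definition, $\lambda_i^+(v_j)\le\lambda_i^+(v_1,v_2)\le\lambda_i$. If
$\varphi>0$ and $\cG_i^{v_j}\varphi\le\mu\varphi$, with minimizing selector
$w_i$, then $\lambda_i\le\rho_i(x,w_i,v_j)\le\mu$ by Lemma~\ref{Lver}(a). Hence
$\lambda_i\le\lambda_i^+(v_j)$.
\end{proof}

\begin{theorem}\label{Tchar}
Let Assumptions \ref{A1}--\ref{A3} hold. A pair $v\in\cS$ is a Nash equilibrium
if and only if
\[
\cG_i^{v_j}\psi_i(v_j)=\cH_i^v\psi_i(v_j)=\lambda_i^+(v_j)\psi_i(v_j)
\quad\text{in }\Rd,\qquad i=1,2 .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{Tone}(a) and (c) to each player.
\end{proof}

Finally, \eqref{theta} cannot be deleted from Theorem~\ref{Texist}.

\begin{theorem}\label{Tcounter}
There is a game in $\RR^2$ with smooth data that satisfies Assumptions \ref{A1},
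\ref{A2}\textup{(ii)} and \ref{A3} and has no Nash equilibrium in $\cS$.
\end{theorem}

The proof is in Appendix~\ref{AppB}. None of the preceding results depends on
it.

\appendix

\section{Standard results}\label{AppA}

In (F1)--(F3), $\cH\varphi=\tr(a\nabla^2\varphi)+\beta\cdot\nabla\varphi
+c\varphi$, where $a$ is locally Lipschitz and locally uniformly positive
definite, and $\beta,c$ are measurable and locally bounded. Recall that $p>d$.

\smallskip\noindent
\textbf{(F1)} \emph{Strong maximum principle} \cite[Theorem~9.6]{GT}. Let
$\varphi\in W^{2,d}_{\rm loc}$ be nonnegative and satisfy
$\cH\varphi\le\lambda\varphi$ in a connected open set. If $\varphi$ vanishes at
one point, it vanishes identically. No sign condition is needed, since
$c-\lambda$ may be replaced by $-(c-\lambda)^-$.

\smallskip\noindent
\textbf{(F2)} \emph{Linear Dirichlet eigenpair} (\cite[Section~2]{BNV}, with
\cite[Theorem~9.15]{GT} for boundary regularity). For $D=B_R$ there is exactly
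one pair $(\lambda,\psi)\in\RR\times W^{2,p}(D)$ with $\cH\psi=\lambda\psi$ and
$\psi>0$ in $D$, $\psi=0$ on $\partial D$, and $\psi(0)=1$.

\smallskip\noindent
\textbf{(F3)} \emph{$L^p$ estimates and Harnack's inequality}
\cite[Theorems~9.11, 9.13, Corollary~8.21]{GT}. Let $D$ be a ball with centre
$x$, and let $\psi\in W^{2,p}(D)$ solve $\cH\psi=0$. If $\psi=0$ on
$\partial D$, then $\|\psi\|_{W^{2,p}(D)}\le C\max|\psi|$. If $\psi>0$ in $D$,
then $\|\psi\|_{W^{2,p}(D')}\le C\psi(x)$ on the concentric ball $D'$ of half
the radius. Here $C$ depends only on $d$, $p$, the radius, the ellipticity and
Lipschitz constants of $a$ in $D$, and bounds for the coefficients in $D$. The
embedding $W^{2,p}(D)\subset C^1(\bar D)$ is compact.

\smallskip\noindent
\textbf{(F4)} \emph{It\^o--Krylov formula} \cite[Sections~2.2 and~2.10]{Kr}.
Under any admissible pair $v$, the process $X$ spends zero time in any given
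Lebesgue null set. Let $D\ni x$ be a ball with exit time $\tau$, let
$\phi\in W^{2,d}(D)$, and put $Z_T=\exp\int_0^T(r_i(X(t),v(t))-\mu)\,dt$. Then
\[
\EE_x^v\big[Z_{T\wedge\tau}\,\phi(X(T\wedge\tau))\big]=\phi(x)+
\EE_x^v\int_0^{T\wedge\tau}Z_t\,(\cH_i^{v(t)}-\mu)\phi(X(t))\,dt .
\]

\smallskip\noindent
\textbf{(F5)} \emph{Stationary strategies} \cite[Section~2.4]{ABG}. In its
weak$^*$ topology, $\cS_i$ is a compact metrizable convex subset of a locally
convex space. We have $v_i^m\to v_i$ if and only if
$g(\cdot,v_i^m(\cdot))\to g(\cdot,v_i(\cdot))$ weak$^*$ in $L^\infty(\Rd)$ for
every $g\in C_b(\Rd\times U_i)$. Also, if $g(x,u_i)$ is measurable in $x$ and
continuous in $u_i$, then a minimizer of $g(x,\cdot)$ can be chosen measurably
in $x$ \cite[Theorem~18.19]{AlB}.

\smallskip\noindent
\textbf{(F6)} \emph{Fan's theorem} \cite{Fan}. Let $S$ be a nonempty compact
convex subset of a locally convex Hausdorff space. If $N$ assigns to each point
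of $S$ a nonempty convex subset of $S$ and has closed graph, then $v\in N(v)$
for some $v\in S$.

\section{A game with no stationary Markov equilibrium}\label{AppB}

We prove Theorem~\ref{Tcounter}. The mechanism is the familiar one, from
positive dynamic programming, of a controller who should stop as late as
possible but must stop. The cost of Player~1 is governed by an auxiliary
diffusion that can escape to infinity. Player~2 can prevent the escape, at a
price that tends to zero with the distance. The optimal action of Player~1
reveals the logarithmic gradient of his eigenfunction. We use this to design
$r_2$ so that, in equilibrium, Player~2 would have to maximize the cost of
Player~1. That maximum is not attained.

\subsection*{The auxiliary operator}
Let $d=2$ and $q=1+|x|^2$. Let $(s,\alpha)$, with $|\alpha|\le\pi$, be polar
coordinates, with unit vectors $e_s,e_\alpha$. The actions are
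$\xi\in U_1=\bar B_1\subset\RR^2$ and $z\in U_2=[-1,1]$. Choose smooth functions
$\chi,\zeta\colon\RR\to[0,1]$ as follows: $\chi$ is even, equals $1$ on
$[-\frac16,\frac16]$ and vanishes outside $[-\frac13,\frac13]$, while $\zeta$
vanishes near $0$ and equals $1$ on $[1,\infty)$. Put
\begin{gather*}
g(\alpha,z)=(1-\chi(\alpha))\sin\alpha+z\chi(\alpha),\qquad
f(x,z)=\zeta(s)\big(\cos\alpha\;e_s+g(\alpha,z)\,e_\alpha\big),\\
\cT^{\xi,z}=q\,(\Delta+f\cdot\nabla)+M^{-1}\xi\cdot\nabla,\qquad
c(x,\xi,z)=\tfrac12|\xi|^2-z^2/q .
\end{gather*}
The constant $M\ge1$ is chosen so that, for $v\in\cS$ and
$h\in W^{2,p}_{\rm loc}(\RR^2)$,
\begin{equation}\label{grad}
h>0,\quad(\cT^v+c)h=\mu h,\quad\mu\le0
\qquad\Longrightarrow\qquad|\nabla h|\le Mh .
\end{equation}
This choice is not circular. For every $M\ge1$ we have
$\cT^v=q(\Delta+\beta\cdot\nabla)$ with $|\beta|\le3$, and $|c|\le1$. The
computation \eqref{bump} and Lemma~\ref{Lcomp} therefore bound $\mu$ from below
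independently of $M$ and $v$. After division of the equation by $q$, (F3) on
unit balls gives $|\nabla h|\le Ch$ with $C$ independent of $M$ and $v$. Take
$M=\max\{C,1\}$.

For a smooth function $\gamma(\alpha)$ and $m\in\RR$ we have, as $s\to\infty$
and uniformly in $\alpha,\xi,z$,
\begin{equation}\label{homog}
\cT^{\xi,z}(s^m\gamma)=s^{m+1}\big(m\gamma\cos\alpha+g\gamma'\big)+O(s^m).
\end{equation}

\begin{lemma}\label{Laux}
\leavevmode
\begin{itemize}
\item[(a)] For large $s$, $\cT^{\xi,z}(s^{-1/2}\cos\alpha)\le-\sqrt s/10$ for
all $\xi,z$.
\item[(b)] There is a nonconstant positive $\varphi\in C^2(\RR^2)$ with
$\cT^{0,0}\varphi\le0$.
\item[(c)] Let $v_1\in\cS_1$ and $\mu<0$. No positive
$h\in W^{2,p}_{\rm loc}(\RR^2)$ satisfies $\cT^{v_1,z}h\le(\mu+z^2/q)h$ for all
$z\in U_2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The quantity $\frac12\cos^2\alpha+g\sin\alpha$ is at least $\frac12$ for
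$|\alpha|\ge\frac13$, and at least $\frac49-\frac13=\frac19$ otherwise. Apply
\eqref{homog}.

(b) Let $\varphi_0=1-\chi(2\alpha)+s^{-1/2}\cos\alpha$. It is positive for $s>1$
and tends to $0$ along the ray $\alpha=0$. The derivative of $\chi(2\alpha)$ is
supported where $g(\alpha,0)=0$. So (a) and \eqref{homog} give
$\cT^{0,0}\varphi_0\le0$ for $s\ge R$, with some $R>1$. Extend $\varphi_0$ from
$\{s\ge R\}$ to a positive smooth function on $\RR^2$, and let $m_0$ be its
minimum on $\bar B_R$. The function $F(t)=1-((1-t/m_0)^+)^3$ is $C^2$, concave,
nondecreasing, and constant on $[m_0,\infty)$. Hence $\varphi=F(\varphi_0)$ has
the required properties.

(c) Suppose that $h$ exists. Put
\[
\Phi=s\,e^{A(\pi-|\alpha|)^2},\qquad\Phi_+=s\,e^{A(\pi-\alpha)^2}.
\]
Since $g(\cdot,1)>0$ on $[0,\pi)$, we can fix $A>0$ so that
$\cos\alpha-2A(\pi-\alpha)g(\alpha,1)<0$ on $[0,\pi]$. By \eqref{homog}, there
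is $R$ such that $\max_\xi\cT^{\xi,1}\Phi_+<0$ and $\mu+1/q<0$ whenever $s\ge R$
and $0\le\alpha\le\pi$.

For $\eta>0$, the function $h+\eta\Phi$ attains its minimum at some point $y$.
Suppose that $|y|>R$ and that the angle of $y$ lies in $[0,\pi]$. Near $y$, with
$\alpha$ continued smoothly in $\Phi_+$, we have $\Phi\le\Phi_+$ with equality
at $y$. So $h+\eta\Phi_+$ has a local minimum at $y$, while
$\cT^{v_1,1}(h+\eta\Phi_+)<0$ near $y$. This contradicts (F1), applied to the
function minus its minimum value. Angles in $[-\pi,0]$ are excluded in the same
way with $z=-1$, because $g(-\alpha,-1)=-g(\alpha,1)$.

Hence $h+\eta\Phi\ge\min_{\bar B_R}h$ everywhere. Letting $\eta\to0$, we see
that $h$ attains a global minimum. Since $\cT^{v_1,0}h\le\mu h<0$, this again
contradicts (F1).
\end{proof}

\subsection*{The game}
Let $k=20M$, $\nu=x/\sqrt q$ and $Q=e^{k\sqrt q}$. Define
\begin{align*}
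\sigma&=\sqrt{2q}\,I,\qquad b=q\,(f-2k\nu)+M^{-1}\xi,\\
r_1&=\Lambda-\frac{\cL^{\xi,z}Q}{Q}+c,\\
r_2&=\Lambda-\frac{\cL^{\xi,z}Q^{1/2}}{Q^{1/2}}-c
+q\,\big(kM\,\nu\cdot\xi-2M^2|\xi|^2\big),
\end{align*}
where $\Lambda$ is a constant fixed below. Thus
$\cL^{\xi,z}=\cT^{\xi,z}-2kq\,\nu\cdot\nabla$. For positive $h$ with
$P=\nabla\log h$, the product rule gives
\begin{align}
\cH_1^{\xi,z}(Qh)&=Q\,(\cT^{\xi,z}+c+\Lambda)h,\label{id1}\\
\frac{\cL^{\xi,z}(Q^{1/2}/h)}{Q^{1/2}/h}
&=\frac{\cL^{\xi,z}Q^{1/2}}{Q^{1/2}}-\frac{\cT^{\xi,z}h}{h}
+q\,\big(2|P|^2+k\,\nu\cdot P\big).\label{id2}
\end{align}

We check the assumptions. For $t>0$ we have
$-\cL^{\xi,z}Q^t/Q^t=\ell_t-20t\,\nu\cdot\xi$, where
\[
\ell_t=q\,\big((2t-t^2)k^2|\nu|^2-tk\operatorname{div}\nu-tk\,f\cdot\nu\big)
=q\,\big((2t-t^2)k^2-tk\cos\alpha+o(1)\big).
\]
The function $\ell_t$ does not depend on the actions, since $f\cdot\nu$ does
not. So $b,r_1,r_2$ are additive. As $s\to\infty$, uniformly in the actions,
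\[
r_1=\ell_1+O(1),\qquad\ell_1/q\ge380M^2-o(1),\qquad
|r_2/q-300M^2|\le32M^2+o(1).
\]
In particular $r_1-\Lambda$ and $r_2-\Lambda$ are bounded below, and their
$z$-dependent parts are bounded. We fix $\Lambda$ so large that both costs split
into nonnegative summands. Also $(f-2k\nu)\cdot x<0$ for large $s$. Thus
Assumptions \ref{A1} and \ref{A3} hold.

Let $\cV=QJ$, where $J$ is smooth, $1\le J\le3$, and $J=2+s^{-1/2}\cos\alpha$
for large $s$. By Lemma~\ref{Laux}(a), for large $s$,
\[
\frac{\cL^{\xi,z}\cV}{\cV}=\frac{\cL^{\xi,z}Q}{Q}+\frac{\cT^{\xi,z}J}{J}
\le-\ell_1+20-\frac{\sqrt s}{30}.
\]
So Assumption~\ref{A2}(ii) holds with any positive continuous $\ell$ that equals
$\ell_1+\sqrt s/40$ for large $s$. Condition \eqref{theta} fails, because
$r_1/\ell\to1$.

\begin{proof}[Proof of Theorem~\ref{Tcounter}]
Suppose that $v\in\cS$ is a Nash equilibrium of this game. Put
$\lambda_i=\lambda_i^+(v_j)$, which equals $\rho_i(x,v)$ by
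Theorem~\ref{Tone}(a). Put $h=\psi_1(v_2)/Q$ and $\mu=\lambda_1-\Lambda$.
Theorem~\ref{Tchar} and \eqref{id1} give
\begin{equation}\label{eqh}
\min_{\xi}(\cT^{\xi,v_2}+c)h=(\cT^v+c)h=\mu h .
\end{equation}

\emph{Step 1: $\mu<0$.} Suppose that $\mu\ge0$. By \eqref{id1},
\[
\cG_1^{v_2}Q=\Big(\Lambda-\frac1q\int z^2\,v_2(x)(dz)\Big)Q\le\lambda_1Q .
\]
By Theorem~\ref{Tone}(b), $Q$ is a multiple of $\psi_1(v_2)$, so equality holds.
Thus $\mu=0$ and $v_2=\delta_0$ almost everywhere. For the function $\varphi$ of
Lemma~\ref{Laux}(b), we then get
$\cG_1^{v_2}(Q\varphi)\le\cH_1^{0,0}(Q\varphi)\le\lambda_1Q\varphi$. By
Theorem~\ref{Tone}(b) again, $\varphi$ is constant, a contradiction.

\emph{Step 2: the strategy of Player~1.} By \eqref{grad}, $P=\nabla\log h$
satisfies $|P|\le M$. The part of \eqref{eqh} that depends on $\xi$ is
$(M^{-1}\xi\cdot P+\frac12|\xi|^2)h$. Its unique minimizer in $U_1$ is $-P/M$.
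Hence $v_1=\delta_{-P/M}$ almost everywhere.

\emph{Step 3: the eigenfunction of Player~2.} Let $\Psi=Q^{1/2}/h$. When
$\xi=-P/M$, the last term of $r_2$ cancels the last term of \eqref{id2}.
Therefore
\begin{equation}\label{mirror}
\frac{\cH_2^{v_1,z}\Psi}{\Psi}=\Lambda-\frac{(\cT^{v_1,z}+c)h}{h}
\qquad\text{for all }z\in U_2 .
\end{equation}
With \eqref{eqh}, this gives $\cH_2^v\Psi=(\Lambda-\mu)\Psi$. Moreover
$\Psi\le Q^{1/2}e^{M|x|}/h(0)=o(\cV)$. The two parts of Lemma~\ref{Lver} yield
$\lambda_2=\rho_2(x,v)=\Lambda-\mu$. So $\cG_2^{v_1}\Psi\le\lambda_2\Psi$, and
Theorem~\ref{Tone}(b) shows that $\cG_2^{v_1}\Psi=\lambda_2\Psi$. By
\eqref{mirror}, this means that
\[
(\cT^{v_1,z}+c)h\le\mu h\qquad\text{for all }z\in U_2 .
\]
Since $c\ge-z^2/q$ and $\mu<0$, this contradicts Lemma~\ref{Laux}(c).
\end{proof}

\end{document}
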